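# A Sharp Degrees-of-Freedom Correction for Covariate Adjustment with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Standardization (g-computation) with a logistic working model is a recommended way to adjust for covariates in randomized trials, but its usual standard error is too small when there are few events per coefficient. Lee et al. (2026) proposed a leave-one-out influence function (IF-LOO) variance estimator for this setting and left finite-sample corrections as an open direction. We find the correction that works for every covariate matrix. Let $d$ be the number of coefficients other than treatment, let $\tilde\mu_i$ be the risks fitted without treatment, and put $N=4\sum_i\tilde\mu_i(1-\tilde\mu_i)$. When $N>d$, multiplying the plug-in standard error by $N/(N-d)$ controls type-I error up to an explicit remainder. Nothing is assumed about the covariates or the correctness of the model, and no smaller function of $d/N$ has this property. We also show that IF-LOO has no comparable guarantee. In a correctly specified Gaussian model it cancels the first-order error of the plug-in estimator, but its limiting type-I error tends to one near the separation threshold. In that model, recentering the IF-LOO interval restores its coverage under local alternatives.

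## 1 Introduction

Adjusting for prognostic baseline variables can make a randomized trial more precise. For a binary endpoint, the FDA (2023) highlights standardization: fit a logistic regression, predict each participant's risk under both treatments, and average the differences. With a fixed number of covariates, this estimator is consistent and asymptotically normal even if the regression is misspecified, and consistent variance estimators are available (Rosenblum and van der Laan, 2010; Ye et al., 2023).

These variance estimators can fail badly when events are few. Lee et al. (2026) report simulated type-I errors of up to 18% at the 5% level. They attribute this to overfitting, and argue that the relevant sample size is determined by the participants whose outcomes are uncertain. Their IF-LOO estimator performs much better in the simulations, and they suggest it as a default. Their theorem, however, is consistency in fixed dimension, which the plug-in estimator also has.

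Theory for many covariates is most developed for linear working models (Lei and Ding, 2021; Lu et al., 2025). For logistic models, Zhang et al. (2025) give bias corrections and a leverage adjustment in fixed dimension. Zhao et al. (2026) prove asymptotic normality of a jackknifed estimator when $d=o(n^{2/3})$, under boundedness and eigenvalue conditions. In practice the variance is often multiplied by a factor such as $(n-1)/(n-d)$, following Tsiatis et al. (2008). Alene et al. (2026) point out that this lacks a formal justification beyond least squares.

A separate literature describes logistic regression coefficients when $d$ is proportional to $n$ and the covariates are Gaussian (Sur et al., 2019; Sur and Candès, 2019; Bellec, 2022). Trial covariates include rare categories, site indicators and extreme measurements. These can push fitted risks arbitrarily close to 0 or 1, where the usual expansions of the likelihood cannot be justified.

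This paper determines the worst that overfitting can do to the standardization test, over all covariate matrices. The answer depends only on $d/N$, where $N$ is an effective sample size that can be computed before unblinding. The proof replaces expansion of the likelihood by a variational inequality, applied to a test vector built from Lewis weights. We then compute the exact limit of IF-LOO in a correctly specified model, which explains its good simulated performance and shows where it ends.

Section 2 defines the corrections and states the main result. Section 3 studies IF-LOO, and Section 4 discusses the scope of the results. Proofs are in the appendices.

## 2 Methods

We observe independent copies $O_i=(\mathbf X_i,A_i,Y_i)$, $i=1,\dots,n$, of baseline variables, a binary treatment and a binary outcome, with $n\ge3$. Treatment is independent of the baseline variables and potential outcomes, with $\mathbb P(A=1)=\pi_0\in(0,1)$. Write

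$$\xi_i=A_i-\pi_0,\qquad v=\pi_0(1-\pi_0),\qquad \tau(\mathbf X)=\mathbb P(Y=1\mid A=1,\mathbf X)-\mathbb P(Y=1\mid A=0,\mathbf X).$$

The average treatment effect is $\theta_{ATE}=\mathbb E\,\tau(\mathbf X)$. We consider the one-sided hypothesis

$$H_0:\ \tau(\mathbf X)\le0\ \text{ almost surely}.$$

If the working model below is correct, $H_0$ is equivalent to $\theta_{ATE}\le0$. Two-sided statements for $\tau\equiv0$ follow by exchanging the arms. We call $\mathcal D=(\mathbf X_i,Y_i)_{i\le n}$ the *blinded data*.

### 2.1 Standardized Estimator

Let $x_i\in\mathbb R^d$ consist of an intercept and any functions of $\mathbf X_i$. Fit the main-terms working model $\operatorname{expit}(x_i^\top\beta+t\xi_i)$ by maximum likelihood, and denote its predictions by $\hat\mu(a,\mathbf X_i)$. The standardized estimator is

$$\hat\theta=\frac1n\sum_i\{\hat\mu(1,\mathbf X_i)-\hat\mu(0,\mathbf X_i)\}.$$

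Separation by covariates is allowed, with fitted risks defined as limits along a likelihood-maximizing sequence. We regard $\hat\theta$ as defined when the treatment coefficient $\hat t$ is finite and unique. Events involving $\hat\theta$ include the requirement that it be defined.

### 2.2 Existing Variance Estimators

The plug-in estimator is $\hat\sigma^2_{\rm plug}=n^{-2}\sum_i\hat\varphi_i^2$, where

$$\hat\varphi_i=\frac{\xi_i}{v}\{Y_i-\hat\mu(A_i,\mathbf X_i)\}+\hat\mu(1,\mathbf X_i)-\hat\mu(0,\mathbf X_i)-\hat\theta .$$

The IF-LOO estimator is $\hat\sigma^2_{\rm LOO}=n^{-2}\sum_i\hat\varphi_{-i}^2$. Here $\hat\varphi_{-i}$ has the same form, with $\hat\mu$ replaced by the fit $\hat\mu_{-i}$ that omits participant $i$.

### 2.3 Main Result: The Effective Sample Size Correction

Let $\tilde\mu_i$ be the fitted risks from the logistic regression of $Y_i$ on $x_i$ alone. Define

$$w_i=\tilde\mu_i(1-\tilde\mu_i),\quad r_i=Y_i-\tilde\mu_i,\quad W=\sum_iw_i,\quad R^2=\sum_ir_i^2,\quad N=4W.$$

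A participant with fitted risk $1/2$ contributes one to the effective sample size $N$, and a perfectly fitted participant contributes nothing. If there are $m$ events, then $N\le4m(1-m/n)$. For $N>d$, set

$$\hat\sigma_{\rm ESS}=\frac{N}{N-d}\,\hat\sigma_{\rm plug}.$$

**Theorem 1.** *There is a constant $C$, depending only on $\pi_0$, with the following properties.*

*(a) Under $H_0$, for every blinded data set with $N>d$ and every $z>0$,*

$$\mathbb P\big(\hat\theta>z\hat\sigma_{\rm ESS}\mid\mathcal D\big)\le\Phi(-z)+\frac{C(\log n)^{3/2}}{(1-d/N)\,R}.\tag{1}$$

*(b) For every even $n$ and every $1\le d<n$, there is a blinded data set with $N=n$ and $R^2=n/4$ for which, when $\tau\equiv0$, the probability in (1) is within the stated remainder of $\Phi(-z)$ for all $z>0$.*

There is no moment, eigenvalue or leverage condition, and the model may be wrong. If $d/N$ stays below one by a fixed margin, the remainder vanishes once the residual sum of squares $R^2$ grows faster than $(\log n)^3$. This allows event rates that tend to zero and a bounded number of events per coefficient. Part (b) shows that the multiplier cannot be reduced at any value of $d/N$.

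Taking $z=1.96(1-d/N)$ gives the worst-case limiting type-I error of the *uncorrected* two-sided test.

| $d/N$ | 0.025 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|
| Worst-case type-I error at nominal 5% | 5.6% | 6.3% | 7.8% | 14.2% | 32.7% |
| Variance multiplier that restores 5% | 1.05 | 1.11 | 1.23 | 1.78 | 4.00 |

A worst-case correction can be conservative for a particular trial, so we also give a refinement that adapts to the covariates. Let $I=\{i:w_i>0\}$. For positive weights $\omega=(\omega_i)_{i\in I}$, define

$$q_i(\omega)=x_i^\top\Big(\sum_{j\in I}\omega_jx_jx_j^\top\Big)^{+}x_i,$$

where $+$ denotes the pseudoinverse. Thus $q_i(w)$ is the model-based variance of the $i$th fitted logit. Choose a cap $Q\ge4$ from the blinded data, for example $Q=\max(4,\sqrt N)$. Let $\omega$ solve

$$\omega_i=w_i\min\Big\{1,\sqrt{Q/q_i(\omega)}\Big\},\qquad i\in I.\tag{2}$$

The solution is unique, and iterating (2) converges to it geometrically (Lemma 1). Put

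$$h_i=\omega_iq_i(\omega),\qquad T=\sum_{i\in I}\omega_i(1-h_i),\qquad \hat\sigma_Q=\frac WT\,\hat\sigma_{\rm plug},\qquad \varepsilon_Q=\sqrt{\log n}\,\Big(\frac1R+\frac{\sqrt Q\,R}{T}\Big).$$

If $\max_iq_i(w)\le Q$, then $\omega=w$ and we call the cap *inactive*. In that case $\hat\sigma_Q=\hat\sigma_{\rm plug}/(1-\bar h)$, where $\bar h=\sum_iw_ih_i/W$ is a weighted mean of the usual hat values.

To describe alternatives, define

$$e_i=\mathbb P(A_i=1\mid\mathcal D)-\pi_0,\qquad \Gamma=\frac1R\sum_i|e_ir_i|,\qquad \theta^*=\frac{W}{nvT}\sum_ie_ir_i .$$

All three vanish when $\tau\equiv0$. When $\tau$ has one sign, $\Gamma/\sqrt v$ is the absolute conditional mean of the standardized score statistic $\sum_i\xi_ir_i/(\sqrt vR)$.

**Theorem 2.** *If $N>d$, then $T>0$ and $\hat\sigma_{\rm plug}\le\hat\sigma_Q\le\hat\sigma_{\rm ESS}$. For every blinded data set with $T>0$, the following hold with $C$ depending only on $\pi_0$.*

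*(a) Under $H_0$, $\ \mathbb P(\hat\theta>z\hat\sigma_Q\mid\mathcal D)\le\Phi(-z)+C\varepsilon_Q$ for all $z>0$.*

*(b) If the cap is inactive, then, whether or not $H_0$ holds,*

$$\sup_z\Big|\mathbb P\big(\hat\theta-\theta^*\le z\hat\sigma_Q\mid\mathcal D\big)-\Phi(z)\Big|\le C\varepsilon_Q(1+\Gamma)^3 .$$

Both corrections are deterministic functions of the data. When $d/N\to0$ their multipliers tend to one, so they are consistent whenever the plug-in estimator is.

> **Example (Adjustment for study site).** Let $x_i$ encode site, with $k\ge2$ participants per site. Then $\tilde\mu_i$ is the site's event proportion. At sites with both outcomes, $q_i(w)\le2$ and $h_i=1/k$. The cap is therefore inactive, and the correct multiplier for the standard error is $k/(k-1)$. For $k=2$, the plug-in test has limiting type-I error 32.7%. Multiplying its variance by $(n-1)/(n-d)$ lowers this only to 16.6%, whereas $\hat\sigma_Q$ gives 5%.

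## 3 An Exact Study of IF-LOO

### 3.1 Setup

As in the simulations of Lee et al. (2026), we take the working model to be correct. Let $x=(1,G,U^\top)^\top$, where $(G,U)$ is standard Gaussian in $\mathbb R^{d-1}$, and let

$$\mathbb P(Y=1\mid A,\mathbf X)=\operatorname{expit}\{\beta_0+\gamma G+n^{-1/2}\beta_A(A-\pi_0)\}.$$

By affine invariance, this covers Gaussian covariates with any nonsingular covariance. The constants $\beta_0,\gamma,\beta_A$ are arbitrary, and $d/n\to\kappa$.

To state the limits, put $p=\operatorname{expit}(\beta_0+\gamma G)$ and $w_*=p(1-p)$. Draw $Y\mid G\sim\text{Bernoulli}(p)$, set $y=2Y-1$, and let $Z$ be an independent standard normal variable. Write $m_-=\max(-m,0)$ and $\|\cdot\|_2$ for the $L_2$ norm. The separation threshold of Candès and Sur (2020) is

$$\kappa_*=\min_{b_0,b_1}\mathbb E\big[\{y(b_0+b_1G)+Z\}_-^2\big]\in(0,1/2].$$

With $\ell(m)=\log(1+e^{-m})$ and $M=y(b_0+b_1G)+sZ$, define

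$$\Psi_\kappa(b_0,b_1,s)=\min_{\|u\|_2\le s\sqrt\kappa}\mathbb E\,\ell(M+u),\qquad s\ge0,\tag{3}$$

where the minimum is over random variables $u$. For $0<\kappa<\kappa_*$, this function has a unique minimizer, and the optimal $u$ equals $\lambda\rho$ for some $\lambda>0$, where $\rho=\operatorname{expit}(-M-u)$ (Lemma 3). At the minimizer, put $w=\rho(1-\rho)$ and

$$\mathbb V=\frac{s^2(\mathbb Ew)^2}{\kappa v},\qquad \mathbb V_{\rm plug}=\frac{\mathbb E\rho^2}{v},\qquad \mathbb V_{\rm LOO}=\frac{\mathbb E\operatorname{expit}(-M)^2}{v},\qquad B=\frac{\lambda\,\mathbb Ew}{\kappa}\,\frac{\mathbb E[\rho|Y-p|]}{\mathbb Ew_*}.$$

### 3.2 Results

**Theorem 3.** *Let $0<\kappa<\kappa_*$ and $Q=\max(4,\sqrt N)$.*

*(a) $\sqrt n(\hat\theta-B\theta_{ATE})\xrightarrow{d}\mathcal N(0,\mathbb V)$. Moreover, $n\hat\sigma_Q^2\xrightarrow{p}\mathbb V$, $\ n\hat\sigma^2_{\rm plug}\xrightarrow{p}\mathbb V_{\rm plug}$ and $n\hat\sigma^2_{\rm LOO}\xrightarrow{p}\mathbb V_{\rm LOO}$.*

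*(b) As $\kappa\downarrow0$,*

$$\frac{\mathbb V}{\mathbb V_{\rm plug}}=1+\frac{2\,\mathbb Ew_*^2}{(\mathbb Ew_*)^2}\,\kappa+o(\kappa),\qquad\frac{\mathbb V}{\mathbb V_{\rm LOO}}=1+o(\kappa),\qquad B=1+o(\kappa).$$

*(c) As $\kappa\uparrow\kappa_*$, both $\mathbb V$ and $B$ tend to infinity, and the limiting type-I error of the two-sided IF-LOO test tends to one.*

*(d) The recentered estimator $\hat\theta_{\rm LOO}=\hat\theta+n^{-1}\sum_i\hat\varphi_{-i}$ satisfies $(\hat\theta_{\rm LOO}-\theta_{ATE})/\hat\sigma_{\rm LOO}\xrightarrow{d}\mathcal N(0,1)$.*

Part (b) explains why IF-LOO improves so much on the plug-in estimator: it removes the whole first-order effect of overfitting.

Part (c) is not peculiar to leave-one-out. Substituting *any* predictions in $[0,1]$ into the influence function keeps $n\hat\sigma^2$ bounded, so every such estimator fails in the same way. Counting events per coefficient does not prevent this. For $\beta_0=0$ the event rate is one half, while $\kappa_*\to0$ as $\gamma\to\infty$ (Appendix B.5). With strongly prognostic covariates, failure therefore occurs at arbitrarily many events per coefficient.

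The estimator in (d) is of the leave-one-out type studied by Wager et al. (2016) and Wu and Gagnon-Bartsch (2018). The theorem identifies it as the estimator whose variance IF-LOO estimates in this regime.

## 4 Discussion

For testing with a main-terms logistic model, the sample size against which coefficients should be counted is $N=4\sum_i\tilde\mu_i(1-\tilde\mu_i)$. This makes the heuristic of Lee et al. (2026) precise and supplies the best possible constant. It also gives a quantitative criterion for the two cases that the FDA guidance singles out for discussion: many covariates, and a covariate with many levels. Randomization tests already give exact tests of the sharp null hypothesis. Theorems 1 and 2 concern the standard error reported with the standardized estimate.

The results have several limits. The constant in (1) has not been evaluated, so the theorem does not numerically certify a trial with only a handful of events. We treat simple randomization and working models without treatment interactions. The hypothesis $H_0$ excludes effects of opposite signs that average to zero.

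Finally, a correct variance does not by itself give a correct confidence interval, because the bias factor $B$ can differ from one. Theorem 3(d) resolves this for Gaussian covariates and effects of order $n^{-1/2}$. We do not prove an interval guarantee for arbitrary covariates and fixed effects.

## A Proof of Theorems 1 and 2

We compare the Wald statistic with the score statistic

$$S=\frac{\xi^\top r}{\sqrt v\,R}.$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C$ and those in $O(\cdot)$ depend only on $\pi_0$.

### A.1 Conditions

We condition on $\mathcal D$. Then $\xi=e+\xi^\circ$, where the $\xi_i^\circ$ are independent and centered, and each has range of length one. Both $\operatorname{Var}\xi_i$ and $\mathbb E\xi_i^2$ are within $|e_i|$ of $v$.

Write $p_i=\mathbb P(Y_i=1\mid\mathbf X_i)$. By Bayes' rule, $e_i=v\tau(\mathbf X_i)/p_i$ if $Y_i=1$, and $e_i=-v\tau(\mathbf X_i)/(1-p_i)$ if $Y_i=0$. Hence

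$$e^\top r=-\Gamma R\quad\text{under }H_0.\tag{4}$$

A related monotonicity extends randomization tests to one-sided hypotheses (Caughey et al., 2023). Since $w_i\le|r_i|$, we also always have $\sum_i|e_i|w_i\le\Gamma R$.

### A.2 Preliminaries

**Separation.** The following reduction is standard (Albert and Anderson, 1984). The vectors $u$ in the column space of the covariate matrix with $(2Y_i-1)u_i\ge0$ for all $i$ form a convex cone. Choose $u^\circ$ in this cone with maximal support. Let $I$ be the complement of that support, and let $\mathcal X\subset\mathbb R^I$ be the restriction of the column space to $I$.

No nonzero $u\in\mathcal X$ has $(2Y_i-1)u_i\ge0$ throughout $I$. Otherwise, adding a large multiple of $u^\circ$ to an extension of $u$ would enlarge the support. The logistic loss over $I$ therefore has a unique minimizer on every translate of $\mathcal X$.

Adding multiples of $u^\circ$ sends the loss outside $I$ to zero without changing it on $I$. So $I=\{i:w_i>0\}$, and participants outside $I$ have zero residual in both fits. They also have zero predicted risk difference when $\hat t$ is finite. Vectors below are indexed by $I$ unless stated otherwise.

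**The treatment score.** Let $\tilde\eta$ be the blinded logits. For fixed $t$, let $\tilde\eta+\Delta$ minimize the loss over $t\xi+\mathcal X$, and put $\delta_i=\operatorname{expit}(\tilde\eta_i+\Delta_i)-\tilde\mu_i$. The score equations give $\delta\perp\mathcal X$. The function $\psi(t)=\xi^\top\delta$ is continuous, $\psi(0)=0$, and

$$t\psi(t)=\sum_i\Delta_i\delta_i .\tag{5}$$

The estimator is defined exactly when $\xi\notin\mathcal X$ and the remaining score equation $\psi(t)=\xi^\top r$ has a root. That root is $\hat t$. Each $\Delta_i\delta_i$ is positive unless $\Delta_i=0$, so (5) shows that

$$\hat\theta>0\quad\text{implies}\quad S>0.\tag{6}$$

The weights (2) are a capped form of $\ell_1$ Lewis weights. The contraction argument in the next lemma is that of Cohen and Peng (2015).

**Lemma 1.** *Equation (2) has a unique positive solution, and $W-d/4\le T\le W$.*

*Proof.* If $e^{-x}\omega\le\omega'\le e^x\omega$ coordinatewise, then $|\log q_i(\omega')-\log q_i(\omega)|\le x$. The right side of (2) is thus a contraction with constant $1/2$ in the complete metric $\max_i|\log(\omega_i/\omega_i')|$. This gives existence, uniqueness and geometric convergence.

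The $h_i$ are the diagonal entries of a projection of rank at most $d$. If $\omega_i=w_i$, then

$$w_i-\omega_i(1-h_i)=w_ih_i\le h_i/4.$$

Otherwise $q_i(\omega)>Q$, so $h_i=w_i\sqrt{Qq_i(\omega)}\ge4w_i$, and again

$$w_i-\omega_i(1-h_i)\le w_i\le h_i/4.$$

Summing gives $W-T\le d/4$. The bound $T\le W$ is immediate. ∎

The next two bounds are nonlinear versions of the Thomson and Dirichlet variational principles. They do not require the changes $\Delta_i$ in the fitted logits to be small.

**Lemma 2.** *Let $t\ne0$.*

*(i) If $f\perp\mathcal X$, $|f_i|\le aw_i$ for all $i$, and $|t|a\le1/4$, then*

$$\psi(t)/t\ge2\xi^\top f-(1+4|t|a)\sum_if_i^2/w_i.$$

*(ii) If $\zeta\in\xi+\mathcal X$ and $\max_i|\zeta_i|\le a$, then $\psi(t)/t\le e^{2|t|a}\sum_iw_i\zeta_i^2$.*

*Proof.* The function $\log\operatorname{expit}'$ is 1-Lipschitz. Hence

$$\frac{w_i|\Delta_i|}{1+|\Delta_i|}\le w_i(1-e^{-|\Delta_i|})\le|\delta_i|\le w_i|\Delta_i|e^{|\Delta_i|}.\tag{7}$$

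For real $x$ and $|y|<1/2$,

$$\frac{x^2}{1+|x|}\ge2xy-\frac{y^2}{1-2|y|}.\tag{8}$$

It suffices to check (8) for $x,y\ge0$. After multiplication by $1+x$, the left side minus the right side is at least $(1-2y)x^2-2xy+y^2/(1-2y)$, which is a square.

For (i), apply (7) and (8) to each term of (5), with $x=\Delta_i$ and $y=tf_i/w_i$. Then use $f^\top\Delta=tf^\top\xi$ and $(1-2|y|)^{-1}\le1+4|t|a$.

For (ii), orthogonality gives $t\zeta^\top\delta=\Delta^\top\delta$, so $t\psi(t)=\sum_i(2t\zeta_i-\Delta_i)\delta_i$. The $i$th term is positive only when $\Delta_i$ lies between $0$ and $2t\zeta_i$. By (7), it is then at most $w_it^2\zeta_i^2e^{2|t|a}$. ∎

### A.3 Proof

Put

$$\varepsilon=(\sqrt{\log n}+\Gamma)\Big(\frac1R+\frac{\sqrt Q\,R}T\Big),\qquad\vartheta=\varepsilon(1+|S|).$$

The arithmetic-geometric mean inequality gives $\sqrt{\log n/T}\le\varepsilon$. Also $1/n\le\varepsilon_Q\le\varepsilon$, since $R\le\sqrt n$.

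**Proposition 1.** *There is an event of probability at least $1-C/n$ on which, if $\vartheta\le c$, the estimator is defined and*

$$\text{(A)}\ \ \hat t=k\,\frac{RS}{\sqrt v\,T},\qquad\text{(B)}\ \ n\hat\theta=\hat t\,W\{1+O(\vartheta)\},\qquad\text{(C)}\ \ n\hat\sigma_{\rm plug}=\frac R{\sqrt v}\{1+O(\vartheta)\},$$

*with $0\le k\le1+C\vartheta$. If the cap is inactive, then also $k\ge1-C\vartheta$.*

For Gaussian designs, the two-sided form of (A) corresponds to the leave-one-predictor-out approximation of El Karoui et al. (2013) and Sur et al. (2019), and $R/T$ appears as an observable standard error in Bellec (2022). The one-sided form holds here for every design.

#### A.3.1 Term A: the treatment coefficient

We may assume $\varepsilon\le c$. Let $X$ have rows $x_i^\top$, $i\in I$, and let $\Omega=\operatorname{diag}(\omega)$. Define

$$V=\Omega-\Omega X(X^\top\Omega X)^+X^\top\Omega,\qquad f=V\xi^\circ,\qquad D=\xi^{\circ\top}V\xi^\circ .$$

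Then $f\perp\mathcal X$, $\ 0\preceq V\preceq\Omega$, $\ \operatorname{tr}V=T$ and $V\Omega^{-1}V=V$. In particular,

$$\sum_if_i^2/w_i\le\sum_if_i^2/\omega_i=D,\qquad\xi^\top f=D+e^\top f.$$

We claim that, with probability at least $1-C/n$,

$$\max_i|f_i|/w_i\le C\sqrt{Q\log n},\qquad|D-vT|+|e^\top f|+\sum_iw_ie_i^2\le C\varepsilon T.\tag{9}$$

For the first bound, write

$$\frac{f_i}{w_i}=\frac{\omega_i}{w_i}\xi_i^\circ-\frac{\omega_i}{w_i}x_i^\top(X^\top\Omega X)^+X^\top\Omega\,\xi^\circ .$$

Since $\Omega^2\preceq\Omega/4$, the coefficient vector of the second linear form has squared norm at most $(\omega_i/w_i)^2q_i(\omega)/4$. By (2), this is at most $Q/4$. Hoeffding's inequality and a union bound give the first part of (9).

For the second bound, $|\mathbb ED-vT|$ and $\sum_iw_ie_i^2$ are each at most $\sum_i|e_i|w_i\le\Gamma R\le\varepsilon T$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

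$$\mathbb P\big\{|D-\mathbb ED|>C(\|V\|_F\sqrt x+\|V\|x)\big\}\le2e^{-x}.$$

Here $\|V\|\le1/4$ and $\|V\|_F^2\le T/4$, so $x=\log n$ gives a deviation of at most $C\varepsilon T$. Finally, $\|Ve\|^2\le e^\top Ve/4\le\Gamma R/4$. By Hoeffding's inequality, $|e^\top f|\le C\sqrt{\Gamma R\log n}\le C\varepsilon T$ with probability at least $1-C/n$. This proves (9).

If $0<|t|\le2R|S|/(\sqrt vT)$, then $|t|\sqrt{Q\log n}\le C\vartheta$. For such $t$, Lemma 2(i) and (9) give

$$\psi(t)/t\ge vT(1-C\vartheta).$$

Also $\xi^\top f>0$, so $\xi\notin\mathcal X$. By the intermediate value theorem, $\psi(t)=\sqrt vRS$ has a root of the form (A) with $0\le k\le1+C\vartheta$. (If $S=0$, then $\hat t=0$ and we take $k=1$.)

If the cap is inactive, put $\zeta_i=f_i/w_i+e_i$. Then $\zeta\in\xi+\mathcal X$ and

$$\sum_iw_i\zeta_i^2=D+2e^\top f+\sum_iw_ie_i^2.$$

Lemma 2(ii) and (9) give $\psi(t)/t\le vT(1+C\vartheta)$ on the same range, so $k\ge1-C\vartheta$.

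This argument also proves (A) when $\xi$ is a standard Gaussian regressor independent of $\mathcal D$, with $e=0$ and $v=1$. We use that case in Appendix B.

#### A.3.2 Term B: the risk difference

Evaluate $\Delta$ and $\delta$ at $\hat t$, and let $\hat w_i=\operatorname{expit}'(\tilde\eta_i+\Delta_i)$. By (5) and (A),

$$\sum_i\Delta_i\delta_i=\hat t\,\xi^\top r\le CS^2R^2/T.\tag{10}$$

The derivative of $\sqrt{\operatorname{expit}'}$ is at most $\frac12\sqrt{\operatorname{expit}'}$ in absolute value. Integrating and applying Cauchy–Schwarz gives $(\sqrt{\hat w_i}-\sqrt{w_i})^2\le\Delta_i\delta_i/4$. By (10), the triangle inequality and $T\le W$,

$$\Big|\Big(\sum_i\hat w_i\Big)^{1/2}-\sqrt W\Big|\le C|S|R/\sqrt T\le C\vartheta\sqrt W .$$

The predicted difference $g_i=\hat\mu(1,\mathbf X_i)-\hat\mu(0,\mathbf X_i)$ equals $\hat t\hat w_i$ times a factor in $[e^{-|\hat t|},e^{|\hat t|}]$. Since $|\hat t|\le C\vartheta$, summing over $i$ proves (B).

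#### A.3.3 Term C: the plug-in standard error

Here vectors have all $n$ coordinates, and products are coordinatewise. With $\hat r=r-\delta$,

$$n\hat\sigma_{\rm plug}=\|\xi\hat r/v+g-\hat\theta\mathbf 1\| .$$

Since $\delta_i^2\le\Delta_i\delta_i/4$, (10) gives $\|\delta\|\le C\vartheta R$. Since $\hat w_i\le|\hat r_i|$,

$$\|g-\hat\theta\mathbf 1\|\le\|g\|\le2|\hat t|\,\|\hat r\|\le C\vartheta R.$$

The mean of $\|\xi r\|^2$ is within $\Gamma R$ of $vR^2$. By Hoeffding's inequality, its deviation from the mean is at most $CR\sqrt{\log n}$ with probability at least $1-C/n$. Thus $\|\xi r\|=\sqrt vR\{1+O(\varepsilon)\}$. This proves (C) and the proposition. ∎

#### A.3.4 Combining the terms

Let $S^\circ=\xi^{\circ\top}r/(\sqrt vR)$. It has mean zero and variance $1+O(\Gamma/R)$. When $\varepsilon\le c$, the Berry–Esseen theorem puts its distribution function within $C\varepsilon$ of $\Phi$. We also use the elementary bound

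$$|\Phi(x+y)-\Phi(x)|\le C\eta\quad\text{if }|y|\le\eta(1+|x|)^2\text{ and }\eta(1+|x|)\le\tfrac12 .\tag{11}$$

In each claim below, we may assume that the asserted remainder is small.

*Theorem 2(a).* The ordering of the standard errors follows from Lemma 1. Suppose first that $\Gamma>\sqrt{\log n}$. By (4), (6) and Hoeffding's inequality,

$$\mathbb P(\hat\theta>0)\le\mathbb P(\xi^{\circ\top}r>\Gamma R)\le e^{-2\Gamma^2}\le n^{-2}.$$

Otherwise $\varepsilon\le2\varepsilon_Q$. By Chebyshev's inequality, $\varepsilon(1+|S^\circ|)\le c$ outside an event of probability $C\varepsilon^2$. If the test rejects, then $0<S\le S^\circ$ by (4) and (6). Outside the exceptional events, Proposition 1 then gives

$$z<\hat\theta/\hat\sigma_Q\le S^\circ+C\varepsilon(1+|S^\circ|)^2 .$$

By (11), $\Phi(S^\circ)\ge\Phi(z)-C\varepsilon$. This has probability at most $\Phi(-z)+C\varepsilon$.

*Theorem 2(b).* Put $\eta=\varepsilon_Q(1+\Gamma)^3$, and note that $|S-S^\circ|\le\Gamma/\sqrt v$. Outside an event of probability $C\eta$, we have $\eta(1+|S^\circ|)\le c$ and Proposition 1 applies. It gives

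$$\frac{\hat\theta-\theta^*}{\hat\sigma_Q}=S\{1+O(\vartheta)\}-(S-S^\circ)\{1+O(\vartheta)\}=S^\circ+O\big(\eta(1+|S^\circ|)^2\big).$$

The claim follows from (11).

*Theorem 1(a).* Take $Q=4$. Since $T\ge(N-d)/4$ and $\hat\sigma_Q\le\hat\sigma_{\rm ESS}$, Theorem 2(a) gives (1) with remainder

$$C\sqrt{\log n}\,\Big(\frac1R+\frac R{N-d}\Big).$$

It remains to show that $R^2\le CN\log n$. Let $\mathsf H$ be the binary entropy. Because $r^\top\tilde\eta=0$, the minimized blinded loss $-\sum_i\log(1-|r_i|)$ equals $\sum_i\mathsf H(\tilde\mu_i)$. Now $\min(\tilde\mu_i,1-\tilde\mu_i)\le2w_i$ and $\mathsf H(x)\le x\log(e/x)$. By Jensen's inequality and $N>1$,

$$R^2\le\sum_i\mathsf H(\tilde\mu_i)\le\frac N2\log\frac{2en}N\le CN\log n .$$

*Theorem 1(b).* Let half of the outcomes equal one. Choose the covariates to span any $d$-dimensional subspace that contains $\mathbf 1$ and is orthogonal to $Y-\frac12\mathbf 1$. The score equations give $\tilde\mu_i=1/2$ for all $i$. Hence $N=n$, $R^2=n/4$ and $q_i(w)\le1/w_i=4$. The cap $Q=4$ is inactive, $T=(n-d)/4$, and $\hat\sigma_Q=\hat\sigma_{\rm ESS}$. Apply Theorem 2(b) with $\Gamma=0$. ∎

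## B Proof of Theorem 3

Constants may now depend on the model parameters, and in B.1–B.4 also on $\kappa$. Until B.4 we take $\beta_A=0$.

### B.1 The Limiting Problem

The optimality conditions of (3) are the equations of Sur and Candès (2019), with an intercept added. Koriyama and Bellec (2025) study such equations through convex programs of this kind. We prove the facts that we need.

**Lemma 3.** *For $0<\kappa<\kappa_*$, $\Psi_\kappa$ has a unique minimizer. There $s>0$, $u=\lambda\rho$, and*

$$\lambda\|\rho\|_2=s\sqrt\kappa,\qquad\mathbb E[\rho y]=\mathbb E[\rho yG]=0,\qquad\mathbb E[\rho Z]=-\sqrt\kappa\,\|\rho\|_2,\qquad\mathbb E\frac{\lambda w}{1+\lambda w}=\kappa .\tag{12}$$

*Proof.* For fixed $(b_0,b_1,s)$, an optimal $u$ exists by weak compactness and is unique by strict convexity. It maximizes the linear functional $\mathbb E[\rho\,\cdot]$ over the ball. Hence $u=\lambda\rho$ with $\lambda\|\rho\|_2=s\sqrt\kappa$. The equation $\rho=\operatorname{expit}(-M-\lambda\rho)$ makes $\rho$ a function of $M$, with derivative $-w/(1+\lambda w)$.

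The function $\Psi_\kappa$ is convex and Lipschitz. It dominates $\min_u\mathbb E(M+u)_-$, which is continuous and positively homogeneous in $(b_0,b_1,s)$. This lower bound vanishes only if $\|M_-\|_2\le s\sqrt\kappa$. For $s>0$ that contradicts $\kappa<\kappa_*$. For $s=0$ it forces $b_0=b_1=0$, because $0<p<1$. So $\Psi_\kappa$ is coercive and has a minimizer.

At $s=0$, increasing $s$ with $u=s\sqrt\kappa\rho/\|\rho\|_2$ decreases the objective at rate $\sqrt\kappa\|\rho\|_2$. Thus $s>0$ at a minimizer.

By strict convexity, any two minimizers have the same $M+u$, and hence the same $\rho$. Then $M'-M=(\lambda-\lambda')\rho$ is bounded, which forces $s=s'$. It follows that $\lambda=\lambda'$ and $(b_0,b_1)=(b_0',b_1')$.

Differentiating in $b_0,b_1,s$ with $u/s$ held fixed gives the middle equations of (12). Gaussian integration by parts in $\mathbb E[\rho Z]$ gives the last. ∎

### B.2 The Blinded Fit

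We use the Gaussian min-max theorem (Thrampoulidis et al., 2015), applied to logistic regression by Salehi et al. (2019). Let the matrix $\mathbf G$ and the vectors $\mathbf z,\mathbf g$ have independent standard normal entries. For compact sets $\mathcal S_1,\mathcal S_2$ and continuous $F$, put

$$P=\min_{\beta\in\mathcal S_1}\max_{\varrho\in\mathcal S_2}\{F(\beta,\varrho)-\varrho^\top\mathbf G\beta\},\qquad P'=\min_{\beta\in\mathcal S_1}\max_{\varrho\in\mathcal S_2}\{F(\beta,\varrho)-\|\beta\|\mathbf z^\top\varrho-\|\varrho\|\mathbf g^\top\beta\}.$$

Then $\mathbb P(P<x)\le2\mathbb P(P'\le x)$. If the sets are convex and $F$ is convex-concave, then also $\mathbb P(P>x)\le2\mathbb P(P'\ge x)$.

**Lemma 4.** *The blinded maximum likelihood estimate $\tilde\beta=(\tilde b_0,\tilde b_1,\tilde\beta_U)$ exists with probability tending to one, and $(\tilde b_0,\tilde b_1,\|\tilde\beta_U\|)$ converges in probability to the minimizer of $\Psi_\kappa$. If $\phi$ is bounded and uniformly Lipschitz in its first argument, then*

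$$\frac1n\sum_i\phi(|r_i|,Y_i,G_i)\xrightarrow{p}\mathbb E\,\phi(\rho,Y,G).$$

*Proof.* Condition on $(Y_i,G_i)_{i\le n}$. The matrix $\mathbf G$ with rows $y_iU_i^\top$ is standard Gaussian. Since $\ell(m)=\max_{0\le\varrho\le1}\{\mathsf H(\varrho)-\varrho m\}$, the average loss is

$$L(b_0,b_1,\beta_U)=\max_{\varrho\in[0,1]^n}\frac1n\Big[\sum_i\{\mathsf H(\varrho_i)-\varrho_iy_i(b_0+b_1G_i)\}-\varrho^\top\mathbf G\beta_U\Big].\tag{13}$$

Fix $(b_0,b_1,s)$. On the sphere $\|\beta_U\|=s$, the comparison objective is minimized by $s\mathbf g/\|\mathbf g\|$, simultaneously for all $\varrho$. Its value there is

$$J(\varrho)=\frac1n\Big[\sum_i\{\mathsf H(\varrho_i)-\varrho_iM_i\}-s\|\mathbf g\|\|\varrho\|\Big],\qquad M_i=y_i(b_0+b_1G_i)+sz_i .$$

Let $\varrho_i^\circ=\rho(M_i)$, using the function $\rho$ that solves (3) at these parameters. By the law of large numbers,

$$J(\varrho^\circ)\xrightarrow{p}\Psi_\kappa(b_0,b_1,s),\qquad n\nabla J(\varrho^\circ)=\Big(\lambda-\frac{s\|\mathbf g\|}{\|\varrho^\circ\|}\Big)\varrho^\circ=o_p(1)\,\varrho^\circ.$$

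Since $\mathsf H''\le-4$, it follows that, uniformly in $\varrho$,

$$J(\varrho)\le\Psi_\kappa(b_0,b_1,s)-\frac2n\|\varrho-\varrho^\circ\|^2+o_p(1).\tag{14}$$

In particular, $\max J\xrightarrow{p}\Psi_\kappa(b_0,b_1,s)$.

The first comparison inequality gives $\min_{\|\beta_U\|=s}L\ge\Psi_\kappa(b_0,b_1,s)-o_p(1)$. This is uniform on compact sets, because the design has norm $O_p(\sqrt n)$ and so $L$ has Lipschitz constant $O_p(1)$. The second inequality, applied on the ball $\|\beta_U\|\le s$ at the minimizer of $\Psi_\kappa$, gives a point with $L\le\min\Psi_\kappa+o_p(1)$. The minimizer of $L$ over a large fixed ball therefore has the stated limit. It is interior, hence global, and $\min L\xrightarrow{p}\min\Psi_\kappa$.

Now fix $(b_0,b_1,s)$ at the minimizer. Let $\mathcal S$ be the set of $\varrho\in[0,1]^n$ for which $n^{-1}\sum_i\phi(\varrho_i,Y_i,G_i)$ differs from the claimed limit by at least $\eta$. By (14), $\max_{\mathcal S}J\le\min\Psi_\kappa-c\eta^2$ with probability tending to one.

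Apply the first comparison inequality with the signs and the two variables exchanged. It gives the same bound, with a smaller $c$, for $\max_{\varrho\in\mathcal S}\min_{\|\beta_U\|=s}$ of the objective in (13). But at $\varrho=(|r_i|)_i$, the score equations make that objective equal to $\min L$ for all coefficients. So $(|r_i|)_i\notin\mathcal S$ with probability tending to one. ∎

### B.3 Leverages and Leave-One-Out Fits

**Curvature.** Consider the matrix with rows $(x_i^\top,\xi_i)$. There is an $\eta>0$ such that, with probability tending to one, its norm is at most $C\sqrt n$ and every submatrix with $k\ge(1-\eta)n$ rows has least singular value at least $c\sqrt n$.

To see this, fix the rows and project the Gaussian columns off $\mathbf 1$ and $\xi$. Their least singular value is at least $\sqrt{k-2}-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Since $\kappa<1/2$, a union bound over at most $e^{n\mathsf H(\eta)}$ sets of rows applies for small $\eta$. The columns $\mathbf 1$ and $\xi$ are well conditioned on each such set, because it contains at least $cn$ members of each arm. Together with the norm bound, this proves the assertion.

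On any fixed ball of coefficients, all but $\eta n/2$ logits are bounded. The Hessian of the total loss is therefore at least $cn$ times the identity on that ball. This holds with or without the treatment column, and after deleting any two observations. Consequently:

> (★) If one of these losses has gradient of norm $o(n)$ at a bounded point, its minimizer exists and lies within $C/n$ times that norm of the point.

Since $\|x_i\|\le C\sqrt n$, we also obtain $\max_iq_i(w)\le C$. The same bound with row $i$ deleted, and the Sherman–Morrison formula, give $1-w_iq_i(w)\ge c$. By Lemma 4, $W$ and $R^2$ are of order $n$. Thus, with probability tending to one, the cap is inactive and $T\ge cn$, so $\varepsilon_Q\xrightarrow{p}0$.

**The limit of $T$.** Add an independent standard Gaussian regressor to the blinded model, and call its fitted coefficient $t'$. The enlarged model is again covered by Lemma 4. By rotational invariance, the direction of its vector of noise coefficients is uniform. Hence $\sqrt d\,t'\xrightarrow{d}\mathcal N(0,s^2)$.

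The Gaussian case of (A) also gives

$$\sqrt d\,t'=(\sqrt d\,R/T)\,S+o_p(1),$$

where $S$ is exactly standard normal and independent of $\mathcal D$. Any subsequential limit $\Lambda$ in distribution of $\sqrt dR/T$ therefore satisfies $\mathbb Ee^{-x^2\Lambda^2/2}=e^{-x^2s^2/2}$ for all $x$. By uniqueness of Laplace transforms, $\Lambda=s$. With Lemma 4 and (12), this yields

$$R^2/n\xrightarrow{p}\mathbb E\rho^2,\qquad W/n\xrightarrow{p}\mathbb Ew,\qquad T/n\xrightarrow{p}\kappa/\lambda .\tag{15}$$

**Blinded leave-one-out fits.** By (★), $\max_i\|\tilde\beta_{-i}-\tilde\beta\|=O_p(n^{-1/2})$, and similarly after a second deletion. Since $x_1$ is independent of both $\tilde\beta_{-1}$ and $\tilde\beta_{-\{1,2\}}$,

$$x_1^\top(\tilde\beta_{-1}-\tilde\beta_{-\{1,2\}})=o_p(1),$$

and likewise for $x_2$. By Lemma 4, the vectors $(A_i,Y_i,G_i,x_i^\top\tilde\beta_{-i})$ for $i=1,2$ converge jointly in distribution to independent copies of $(A,Y,G,yM)$.

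Averages over $i$ of bounded continuous functions of these vectors therefore converge in $L_2$. Write $r_{-i}=Y_i-\operatorname{expit}(x_i^\top\tilde\beta_{-i})$. Then

$$\frac1n\sum_ir_{-i}^2\xrightarrow{p}v\mathbb V_{\rm LOO},\qquad\frac1n\sum_i\frac{\xi_i^2r_{-i}^2}{v^2}\xrightarrow{p}\mathbb V_{\rm LOO},\qquad\frac1n\sum_ir_{-i}(Y_i-p_i)\xrightarrow{p}\mathbb Ew_* .\tag{16}$$

The last limit uses that $yM=b_0+b_1G+syZ$ is independent of $Y$ given $G$.

**Unblinded leave-one-out fits.** Direct calculation gives

$$\hat\varphi_{-i}+\hat\theta=\frac{\xi_i}v\Big(r_{-i}-\frac{E_i}{\sqrt n}\Big),$$

where

$$E_i=\sqrt n\big\{(1-\pi_0)\hat\mu_{-i}(1,\mathbf X_i)+\pi_0\hat\mu_{-i}(0,\mathbf X_i)-\operatorname{expit}(x_i^\top\tilde\beta_{-i})\big\}.$$

At $(\tilde\beta_{-i},0)$, only the treatment coordinate of the gradient of the loss without $i$ is nonzero. With probability tending to one, its size is at most $|\xi^\top r|+C\sqrt n$ for all $i$. Let $\alpha_i=(\hat\beta_{-i}-\tilde\beta_{-i},\hat t_{-i})$. By (★), $\max_i\|\alpha_i\|=O_p(n^{-1/2})$.

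Multiply $E_i$ by $\chi(\sqrt n\|\alpha_i\|/K)$, where $\chi$ is Lipschitz, equals one on $[0,1]$ and vanishes beyond $2$. Set $E_i=0$ if either fit without $i$ fails to exist. For large $K$ and $n$, this changes none of the $E_i$ outside an event of arbitrarily small probability. The modified $E_i$ does not depend on $A_i$. Its fourth moment is bounded, because $x_i$ is independent of $\alpha_i$.

Now replace $A_2$ by an independent copy. The gradient of the loss without participant 1 changes by at most $\|x_2\||\hat t_{-1}|+2=O_p(1)$ at its minimizer. By (★), $\alpha_1$ changes by $O_p(1/n)$, and the change is independent of $x_1$. The resulting $E_1'$ thus satisfies $E_1-E_1'\to0$ in probability, and hence in $L_2$. Since $\xi_2$ is centered and independent of $\xi_1E_1'E_2$,

$$\mathbb E[\xi_1\xi_2E_1E_2]=\mathbb E[\xi_1\xi_2(E_1-E_1')E_2]\to0 .$$

By exchangeability, $n^{-1}\sum_i\xi_iE_i=o_p(1)$. Also $\hat\theta=o_p(1)$ by Proposition 1. We conclude that

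$$\sqrt n\,\hat\theta_{\rm LOO}=\frac1{v\sqrt n}\sum_i\xi_ir_{-i}+o_p(1),\qquad n\hat\sigma^2_{\rm LOO}\xrightarrow{p}\mathbb V_{\rm LOO}.\tag{17}$$

### B.4 Parts (a) and (d)

Proposition 1, (12) and (15) give the limits of $n\hat\sigma_{\rm plug}^2$ and $n\hat\sigma_Q^2$. They also give

$$\sqrt n\,\hat\theta=\frac{\lambda\,\mathbb Ew}{\kappa}\,\frac1{v\sqrt n}\sum_i\xi_ir_i+o_p(1).\tag{18}$$

The log-likelihood ratio of a general $\beta_A$ against $\beta_A=0$ is

$$\frac{\beta_A}{\sqrt n}\sum_i\xi_i(Y_i-p_i)-\frac12\beta_A^2v\,\mathbb Ew_*+o_p(1).$$

Given $\mathcal D$, this sum and those in (17) and (18) have independent bounded terms. By the central limit theorem, Lemma 4 and (16), each estimator is asymptotically jointly normal with the log-likelihood ratio. For $\sqrt n\hat\theta$, the variance is $\mathbb V$ and the covariance is $B\beta_A\mathbb Ew_*$. For $\sqrt n\hat\theta_{\rm LOO}$, the variance is $\mathbb V_{\rm LOO}$ and the covariance is $\beta_A\mathbb Ew_*$.

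Under the alternative, $\sqrt n\theta_{ATE}\to\beta_A\mathbb Ew_*$. Le Cam's third lemma now gives both normal limits, and contiguity preserves the limits of the variance estimators. ∎

### B.5 Parts (b) and (c)

**Part (b).** As $\kappa\downarrow0$, $\Psi_\kappa$ increases to $\mathbb E\ell(M)$, uniformly on compact sets. This limit is uniquely minimized at $(\beta_0,\gamma,0)$. By coercivity, the minimizers converge to that point. Hence $\lambda\to0$, and $\rho\to|Y-p|$ and $w\to w_*$ in probability.

Put $\nu=\mathbb Ew_*^2/\mathbb Ew_*$. By (12), $\kappa\sim\lambda\mathbb Ew_*$ and

$$\sqrt{\frac{\mathbb V}{\mathbb V_{\rm plug}}}=\frac{\lambda\mathbb Ew}\kappa=\frac{\mathbb Ew}{\mathbb E[w/(1+\lambda w)]}=1+\lambda\nu+o(\lambda).$$

By the mean value theorem, $\operatorname{expit}(-M)=\rho(1+\lambda\bar w)$, where $0\le\bar w\le1/4$ and $\bar w\to w_*$ in probability. Therefore

$$\mathbb V_{\rm LOO}/\mathbb V_{\rm plug}=1+2\lambda\nu+o(\lambda).$$

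As in (16), $\mathbb E[\operatorname{expit}(-M)|Y-p|]=\mathbb Ew_*$. It follows that

$$\mathbb E[\rho|Y-p|]=\mathbb Ew_*\{1-\lambda\nu+o(\lambda)\}.$$

These three expansions prove (b).

**Part (c).** Let $\kappa\uparrow\kappa_*$, and write $m=M+\lambda\rho$. Constants no longer depend on $\kappa$. Since $\mathbb Em_-\le\mathbb E\ell(m)\le\log2$, we have $\mathbb E\{y(b_0+b_1G)\}_-\le\log2+2s$. Hence

$$|b_0|+|b_1|\le C(1+s).\tag{19}$$

*First, $s\to\infty$.* Let $M^\circ=y(b_0^\circ+b_1^\circ G)+Z$ attain the minimum that defines $\kappa_*$. By (12) and Cauchy–Schwarz,

$$\mathbb E[\rho M_+^\circ]=\mathbb E[\rho M_-^\circ]-\sqrt\kappa\|\rho\|_2\le(\sqrt{\kappa_*}-\sqrt\kappa)\|\rho\|_2\to0 .$$

If $s$ stayed bounded along a subsequence, (19) would keep $m$ bounded in $L_2$. Then $\rho=\operatorname{expit}(-m)$ would be bounded away from zero in probability. Since $\mathbb P(M^\circ>1)>0$, this is a contradiction.

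*Second, $\mathbb Ew$ decays at most logarithmically in $s$.* The equations (12) give $\mathbb E[\rho m]=0$. On $\{m<1\}$ we have $\rho>1/4$, so $1-M\ge\max(1-m,\lambda/4)$. By (19), $(1-M)/s$ has uniformly sub-Gaussian tails. Thus

$$\frac{\kappa s^2}{\lambda^2}=\mathbb E\rho^2\le\mathbb E\rho=\mathbb E[\rho(1-m)]\le\mathbb E\big[(1-M)\mathbf 1\{1-M\ge\lambda/4\}\big]\le Cs\,e^{-c\lambda^2/s^2}.$$

It follows that $\lambda^2/s^2\le C\log s$, and so $\mathbb E\rho\ge c/\log s$. Next, $\rho\le\ell(m)=\mathsf H(\rho)-\rho m$ and $\mathsf H(\rho)\le C\sqrt w$. Taking expectations gives $\mathbb E\rho\le C\sqrt{\mathbb Ew}$. Therefore

$$\mathbb V=\frac{s^2(\mathbb Ew)^2}{\kappa v}\ge\frac{c\,s^2}{(\log s)^4}\to\infty .$$

Since $\mathbb V_{\rm LOO}\le1/v$, the limiting type-I error $2\Phi(-z\sqrt{\mathbb V_{\rm LOO}/\mathbb V})$ tends to one for every critical value $z$.

*Third, $B\to\infty$.* For any $K>0$, (12) gives

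$$\sqrt\kappa\|\rho\|_2\le\mathbb E[\rho|Z|]\le K\,\mathbb E[\rho|Y-p|]+\|\rho\|_2\,\big\|Z\,\mathbf 1\{|Z|>K|Y-p|\}\big\|_2 .$$

A large fixed $K$ makes the last norm at most $\sqrt{\kappa_*}/2$. Thus $\mathbb E[\rho|Y-p|]\ge c\|\rho\|_2$, and

$$B=\sqrt{v\mathbb V}\,\frac{\mathbb E[\rho|Y-p|]}{\|\rho\|_2\,\mathbb Ew_*}\to\infty .\qquad∎$$

Finally, we verify the claim in Section 3.2 that $\kappa_*\to0$ when $\beta_0=0$ and $\gamma\to\infty$. Take $b_0=0$ and $b_1=\sqrt\gamma$ in the definition of $\kappa_*$. The contribution of $\{yG>0\}$ tends to zero by dominated convergence. The contribution of $\{yG<0\}$ is at most $\mathbb E[(2\gamma G^2+2)e^{-\gamma|G|}]$, which also tends to zero.
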